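\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Polynomial Link Functions: A Short Proof]{A Short Proof of the Limit Theorems for Random Matrix Ensembles with a Polynomial Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the real symmetric matrix whose $(i,j)$ entry, for $i\le j$, is $a_{f(i)+g(j)}$. Here $f$ and $g$ are nonconstant integer polynomials, and the $a_t$ are i.i.d.\ with mean 0, variance 1 and all moments finite. Swanson, Miller, Tor and Winsor showed that the spectral measures converge almost surely to a universal non-semicircular law when $f$ and $g$ are linear, that this law approaches the semicircle as one of the two slopes grows, and that the limit is the semicircle when the degrees differ. We give a short self-contained proof of these results by the Method of Moments. Both semicircle statements follow from one inequality, obtained by deleting two edges from a circuit. The argument also covers equal degrees greater than one, and it corrects the sixth moments previously given in the linear case.
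\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Background}
The eigenvalues of a large real symmetric matrix with i.i.d.\ standardized entries follow Wigner's semicircle law \cite{Wig}. Forcing entries to repeat can change the answer. Bryc, Dembo and Jiang \cite{BDJ} found new limits for Toeplitz and Hankel matrices, as did Hammond and Miller \cite{HM} for Toeplitz matrices; a recent approach through circulants is due to Bose and Vishwakarma \cite{BV}. Bose and Sen \cite{BS} extended the moment calculations to general patterns. Schenker and Schulz-Baldes \cite{SSB} and Banerjee and Bose \cite{BB} gave conditions on the pattern under which the semicircle survives (see also \cite{CFK}).

Swanson, Miller, Tor and Winsor \cite{SMTW} studied the matrices whose upper triangle is constant on the level curves of $f(i)+g(j)$, for polynomials $f$ and $g$. Our purpose is to give a simpler proof of their two main theorems. We fix notation in \S\ref{sec:notation}. In \S\ref{sec:results} we state the theorems and compare the proof with earlier ones.

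\subsection{Notation}\label{sec:notation}

\subsubsection{Random Matrices and Link Functions}
Let $\{a_t\}_{t\in\mathbb Z}$ be independent real random variables with a common law $p$ of mean 0, variance 1 and finite moments of all orders. Let $f,g\in\mathbb Z[x]$ have degrees $m,n\ge1$.\footnote{Constant polynomials are also excluded in \cite[\S2]{SMTW}. In the notation of that paper, $f=p_1$ and $g=\pm p_2$.} Write $[N]=\{1,\dots,N\}$, and define the \emph{link function} and the matrix by
\begin{equation}\label{eq:link}
L(i,j)\ :=\ f(\min(i,j))+g(\max(i,j)),\qquad A_N\ :=\ \big(a_{L(i,j)}\big)_{i,j\in[N]}.
\end{equation}
We measure the amount of repetition in $A_N$ by the number of \emph{coincidences},
\begin{equation}
E_N\ :=\ \#\{(i,j,i',j')\in[N]^4:\ L(i,j)=L(i',j')\}.
\end{equation}

\subsubsection{The Method of Moments}
The \emph{empirical spectral measure} $\mu_{A_N}$ gives mass $1/N$ to each eigenvalue of $A_N/\sqrt N$. Its $k$th moment and the average of that moment are
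\begin{equation}
M_k(A_N)\ =\ N^{-k/2-1}\operatorname{Tr}A_N^k,\qquad M_k(N)\ :=\ \E[M_k(A_N)].
\end{equation}
We use the following textbook fact (see \cite[\S30]{Bi}).

\begin{thm}[The Method of Moments]\label{thm:mom}
Suppose that for every $k$ the $k$th moments of a sequence of probability measures on $\mathbb R$ converge to a number $M_k$, and that $M_{2k}\le D^k(2k-1)!!$ for some constant $D$. Then exactly one probability measure has the moments $M_k$, and the sequence converges weakly to it.
\end{thm}

\subsubsection{Circuits}
A \emph{circuit} of length $k$ assigns values $x_0,x_1,\dots,x_k=x_0$ in $[N]$ to the vertices of a $k$-cycle. Its $s$th edge has \emph{L-value} $L(x_{s-1},x_s)$. Thus
\begin{equation}\label{eq:trace}
\operatorname{Tr}A_N^k\ =\ \sum_x a(x),\qquad a(x)\ :=\ \prod_{s=1}^k a_{L(x_{s-1},x_s)},
\end{equation}
where the sum is over all circuits of length $k$.

A \emph{word} of length $2k$ is one of the $(2k-1)!!$ partitions of the edges of a $2k$-cycle into pairs, written with one letter for each pair. Let $\Pi(w)$ be the set of circuits in which edges paired by $w$ have equal L-values; different letters are allowed to share an L-value. A word is \emph{crossing} if two of its letters occur in the order $a\cdots b\cdots a\cdots b$, and \emph{Catalan} otherwise. The number of Catalan words is $C_k=\frac1{k+1}\binom{2k}k$. This is also the $2k$th moment of the semicircle law $\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$, whose odd moments vanish (see \cite[\S2.1]{AGZ}).

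\subsection{Results}\label{sec:results}
The next two statements contain Theorems 1.3 and 1.4 of \cite{SMTW}.

\begin{thm}[Generalized Toeplitz and Hankel Matrices]\label{thm:lin}
Let $\alpha,\beta$ be positive integers. Take $f(x)=\alpha x$, and either $g(x)=-\beta x$ (Toeplitz) or $g(x)=\beta x$ (Hankel). Since dividing $L$ by $\gcd(\alpha,\beta)$ only renames the $a_t$, assume that $\gcd(\alpha,\beta)=1$. Put $\rho=\max(\alpha,\beta)$.
\begin{enumerate}
\item The limits $M_k=\lim_{N\to\infty}M_k(N)$ exist and, for each ensemble, depend only on $k$, $\alpha$ and $\beta$. If $\alpha\ne\beta$, then $M_4=2$ and
\begin{equation}\label{eq:M6}
M_6\ =\ 5+\frac1{2\rho(\alpha+\beta)}\ \text{ (Toeplitz)},\qquad
M_6\ =\ 5+\frac1{2(\alpha+\beta)^2}\ \text{ (Hankel)}.
\end{equation}
\item Almost surely, and hence in probability, $\mu_{A_N}$ converges weakly and in every moment to the unique law $\mu_{\alpha,\beta}$ with moments $M_k$. For all $\alpha$ and $\beta$ we have $M_6>5$, so $\mu_{\alpha,\beta}$ is not the semicircle.
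\item As $\rho\to\infty$, the laws $\mu_{\alpha,\beta}$ converge weakly and in every moment to the semicircle. The same is true almost surely of $\mu_{A_N}$ if $\alpha$ and $\beta$ vary with $N$ in such a way that $\rho\to\infty$.
\end{enumerate}
\end{thm}

If one of the original, unreduced parameters is fixed and the other tends to infinity, then $\rho\to\infty$ and part (3) applies. The case $\alpha=\beta$ gives the classical ensembles, where $(M_4,M_6)$ is known to be $(8/3,11)$ for Toeplitz and $(2,11/2)$ for Hankel matrices \cite{BDJ,HM}. We do not use these four values.

\begin{thm}[Polynomial Toeplitz and Hankel Matrices]\label{thm:poly}
Let $f,g\in\mathbb Z[x]$ be nonconstant, and suppose that at least one has degree two or more, as happens whenever their degrees differ. Then almost surely, and hence in probability, $\mu_{A_N}$ converges weakly and in every moment to the semicircle.
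\end{thm}

Eq.~\eqref{eq:M6} corrects the values printed in \cite{SMTW}; see \S\ref{sec:low}. The case of equal degrees in Theorem \ref{thm:poly} answers the question in \cite[\S6]{SMTW} about the remaining link functions of the form \eqref{eq:link}.

Circuits, words and the reduction in Lemma \ref{lem:pairs} come from \cite{BDJ,HM,BS}, and Lemma \ref{lem:catalan} is a variant of a result of \cite{BB}. We include their short proofs. The simplifications are in four other places.

\begin{itemize}
\item \emph{Crossing words.} The closest earlier argument is that of \cite{SSB}, to which we owe the idea of bounding crossing words by coincidences. Both \cite{SSB} and \cite{SMTW} first strip off all adjacent pairs and then study a specially chosen pair in what remains. For this, \cite{SSB} assumes a condition, (C3), that already fails for Toeplitz matrices. Lemma \ref{lem:cross} treats any crossing directly, with no reduction and no such condition.
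\item \emph{Higher degrees.} A divisor count replaces the integral estimates of \cite[\S4]{SMTW}.
\item \emph{Low moments.} One linear relation replaces the inspection of zones word by word, and the fourfold integral for $M_6$ becomes the volume of a simplex. The Toeplitz and Hankel cases are done together.
\item \emph{Almost sure convergence.} The fourth central moment estimates of \cite{BDJ,HM} need a case analysis of matchings, for which \cite{SMTW} refers to \cite{HM}. With the twelfth central moment there is room to spare, and one crude count suffices.
\end{itemize}

Besides the textbook facts in \S\ref{sec:notation}, the only result we quote is the elementary bound for the number of divisors of an integer. The general estimates are proved in \S\ref{sec:general}. We apply them to linear link functions in \S\ref{sec:linear} and to higher degrees in \S\ref{sec:poly}. The proofs of both theorems are completed in \S\ref{sec:conv}, and \S\ref{sec:future} records a remaining question.

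\section{Bivariate Polynomial Link Functions}\label{sec:general}

In this section we compare the average moments with those of the semicircle. We need two facts about the rows of $L$. The first is Property B of \cite{BS}, and the second is a form of Property P of \cite{BB}.

\begin{lem}[Rows]\label{lem:rows}
There is an integer $\Delta$, equal to $2$ when $f$ and $g$ are linear, such that
\begin{itemize}
\item[(B)] for all $i$ and $t$, we have $L(i,j)=t$ for at most $\Delta$ values of $j$;
\item[(P)] if $i\ne l$ and $\max(i,l)>\Delta$, then $L(i,j)=L(l,j)$ for at most $\Delta$ values of $j$.
\end{itemize}
\end{lem}

\begin{proof}
Any $\Delta\ge m+n$ satisfies (B). As $|f|$ and $|g|$ eventually increase strictly to infinity, we may take $\Delta$ so large that $f(i)\ne f(l)$ and $g(i)\ne g(l)$ whenever $1\le i<l$ and $l>\Delta$. For linear polynomials this is automatic. For such $i$ and $l$, the equation $L(i,j)=L(l,j)$ has no solution with $j\le i$ or $j\ge l$. For $i<j<l$ it reads $g(j)-f(j)=g(l)-f(i)$. This polynomial equation in $j$ fails at $j=i$, so it has at most $\max(m,n)$ roots.
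\end{proof}

In this section and in \S\ref{sec:conv}, implied constants depend only on $k$, $\Delta$ and $p$. We count circuits by \emph{walking} along edges from vertices whose values are already chosen. A step to a new vertex offers at most $N$ choices, and by (B) it offers at most $\Delta$ if the L-value of that edge is already known. Hence each starting vertex costs a factor $N$, and each letter costs a factor $N$ at most once.

\begin{lem}[Reduction to Words]\label{lem:pairs}
We have $M_{2k+1}(N)=O(N^{-1/2})$ and
\begin{equation}\label{eq:words}
M_{2k}(N)\ =\ \sum_{w}\frac{\#\Pi(w)}{N^{k+1}}+O\Big(\frac1N\Big),
\end{equation}
where $w$ runs over the words of length $2k$. Each term of the sum is at most $\Delta^k$.
\end{lem}

\begin{proof}
In Eq.~\eqref{eq:trace} the numbers $\E[a(x)]$ are bounded. They vanish if some L-value occurs exactly once, and they equal 1 if every L-value occurs exactly twice. Sorting circuits by which edges share an L-value, and walking around the cycle, we find $O(N^{\ell+1})$ circuits with $\ell$ distinct L-values. For length $2k+1$, only $\ell\le k$ contributes. For length $2k$, a circuit with $\ell\ge k$ contributes equally to $M_{2k}(N)$ and to the sum over words, and there are $O(N^k)$ other circuits. The same walk gives $\#\Pi(w)\le N(N\Delta)^k$.
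\end{proof}

\begin{lem}[Catalan Words]\label{lem:catalan}
If $w$ is a Catalan word of length $2k$, then $\#\Pi(w)=N^{k+1}+O(N^k)$.
\end{lem}

\begin{proof}
We have $\#\Pi(aa)=N^2$. For $k\ge2$, a closest pair of $w$ is adjacent, so after a rotation $w=w'aa$ with $w'$ Catalan. The last pair requires $L(x_{2k-2},x_{2k-1})=L(x_0,x_{2k-1})$. Exactly $N\cdot\#\Pi(w')$ circuits in $\Pi(w)$ therefore have $x_{2k-2}=x_0$.

To count those with $x_{2k-2}\ne x_0$, fix $x_0$ and walk along $w'$, in $O(N^{k-1})$ ways. If $x_0>\Delta$, then (P) leaves at most $\Delta$ choices for $x_{2k-1}$. For each of the $\Delta$ other values of $x_0$ there are at most $N$. Thus $\#\Pi(w)=N\cdot\#\Pi(w')+O(N^k)$, and the claim follows by induction.
\end{proof}

\begin{lem}[Crossing Words]\label{lem:cross}
If $w$ is a crossing word of length $2k$, then $\#\Pi(w)\le E_N(N\Delta)^{k-2}$.
\end{lem}

\begin{proof}
Let the letters $a$ and $b$ cross. Deleting the two $b$-edges cuts the cycle into two disjoint paths, each containing one $a$-edge. The four endpoints of the $a$-edges can be given values in $E_N$ ways. Now walk outward from these edges along the two paths. This reaches every vertex, and each of the other $k-2$ letters costs at most $N$ when first met and at most $\Delta$ when met again.
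\end{proof}

The last three lemmas give the inequality behind both semicircle statements:
\begin{equation}\label{eq:main}
\big|M_{2k}(N)-C_k\big|\ \le\ (2k-1)!!\,\Delta^{k-2}\,\frac{E_N}{N^3}+O\Big(\frac1N\Big).
\end{equation}

\section{Generalized Toeplitz and Hankel Matrices}\label{sec:linear}

In this section $L(i,j)=\alpha\min(i,j)+\gamma\max(i,j)$, where $\gamma=-\beta$ for Toeplitz matrices and $\gamma=\beta$ for Hankel matrices. Recall that $\gcd(\alpha,\beta)=1$ and $\Delta=2$.

\subsection{Existence of the Moments}
Define the \emph{zone pattern} $\epsilon$ of a circuit by $\epsilon_s=1$ if $x_{s-1}\le x_s$ and $\epsilon_s=-1$ otherwise. Once $\epsilon$ is fixed, the $s$th L-value is the linear form
\begin{equation}
L_s\ =\ \begin{cases}\alpha x_{s-1}+\gamma x_s&\epsilon_s=1\\ \gamma x_{s-1}+\alpha x_s&\epsilon_s=-1.\end{cases}
\end{equation}
Let $\Pi(w,\epsilon)$ consist of the circuits in $\Pi(w)$ with pattern $\epsilon$.

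\begin{lem}[Existence of the Moments]\label{lem:exist}
For every word $w$ of length $2k$ and every $\epsilon$, the ratio $\#\Pi(w,\epsilon)/N^{k+1}$ converges. Its limit is zero unless the $k$ forms $L_s-L_t$, one for each pair $\{s,t\}$ of $w$, are linearly dependent.
\end{lem}

\begin{proof}
These forms vanish on a rational subspace $V\subset\mathbb R^{2k}$, say of dimension $d$. Since $\alpha\gamma\ne0$, a point of $V$ is determined by $x_0$ and the $k$ common values $L_s=L_t$, so $d\le k+1$. If the forms are independent, then $d=k$. The points of $V\cap(0,1]^{2k}$ with pattern $\epsilon$ form a bounded convex set $K$, and $\Pi(w,\epsilon)$ is the set of points of the rank $d$ lattice $V\cap\mathbb Z^{2k}$ that lie in $NK$. Hence $\#\Pi(w,\epsilon)/N^d$ is a constant multiple of a Riemann sum for the volume of $K$ in $V$, and it converges.
\end{proof}

By Lemma \ref{lem:pairs}, every $M_k$ exists and is independent of $p$. The odd moments vanish, and $M_{2k}\le2^k(2k-1)!!$.

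\subsection{Fourth and Sixth Moments}\label{sec:low}
We say that $(w,\epsilon)$ \emph{contributes} if the limit in Lemma \ref{lem:exist} is positive. Regard $\epsilon$ as the steps of a walk on $\mathbb Z$, with positions $z_0=0$ and $z_s=\epsilon_1+\dots+\epsilon_s$.

\begin{lem}[Contributing Zones]\label{lem:zones}
Suppose that $\alpha\ne\beta$ and that $(w,\epsilon)$ contributes. Then for every pair $\{s,t\}$ of $w$, step $t$ reverses step $s$; that is, $(z_{t-1},z_t)=(z_s,z_{s-1})$. In particular, $t-s$ is odd.
\end{lem}

\begin{proof}
By Lemma \ref{lem:exist} there is a nontrivial identity $\sum_s c_sL_s=0$ with $c_t=-c_s$ for each pair. Put $q=-\gamma/\alpha$. For $1\le s<2k$, the vanishing of the coefficient of $x_s$ gives
\begin{equation}
c_{s+1}\ =\ \begin{cases}qc_s&\epsilon_s=\epsilon_{s+1}=1\\ q^{-1}c_s&\epsilon_s=\epsilon_{s+1}=-1\\ -c_s&\epsilon_s\ne\epsilon_{s+1}.\end{cases}
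\end{equation}
Therefore $c_s=c\,\epsilon_s\,q^{\max(z_{s-1},z_s)}$ for some $c\ne0$. As $|q|\ne1$, the relation $c_t=-c_s$ forces steps $s$ and $t$ to have the same upper endpoint and opposite directions. The last claim holds because $z_s\equiv s\pmod2$.
\end{proof}

\begin{lem}[Fourth and Sixth Moments]\label{lem:low}
If $\alpha\ne\beta$, then $M_4=2$ and $M_6$ is given by Eq.~\eqref{eq:M6}. For all $\alpha$ and $\beta$ we have $M_6>5$.
\end{lem}

\begin{proof}
Let $\alpha\ne\beta$. Exactly $k!$ words pair odd positions with even ones, and the Catalan words are among them. For $k=2$ there are no others, so $M_4=2$. For $k=3$ the only other one is $abcabc$. For this word, Lemma \ref{lem:zones} gives $z_{s+2}=z_s$ and $\epsilon_{s+3}=-\epsilon_s$ for $s=1,2,3$, so $\epsilon$ alternates. It remains to count the circuits in $\Pi(abcabc)$ with an alternating pattern, which we do for all $\alpha$ and $\beta$.

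A rotation exchanges the two alternating patterns. Take the one with $\epsilon_1=1$, and write the circuit as $(i_1,j_2,i_3,j_1,i_2,j_3)$. The conditions are
\begin{equation}
\alpha i_r+\gamma j_s\ =\ \alpha i_s+\gamma j_r\quad\text{and}\quad i_r<j_s\qquad(r\ne s).
\end{equation}
Three of these inequalities should be weak, but the count below has the same leading term whether all are strict or all are weak. The equations say that $\alpha i_r-\gamma j_r$ does not depend on $r$, so the points $P_r=(i_r,j_r)$ differ by integer multiples of $(\gamma,\alpha)$. Two of them coincide in only $O(N^3)$ cases. Otherwise, at the cost of a factor $3!$, we may order them so that
\begin{equation}
P_2=P_1+u(\gamma,\alpha),\qquad P_3=P_2+v(\gamma,\alpha),\qquad u,v\ge1.
\end{equation}
Such triples are parametrized by the integers $u$, $v$, $y=\min_r i_r\ge1$ and $y'=N-j_3\ge0$. The $j_r$ increase with $r$. In the Hankel case so do the $i_r$, and the inequalities reduce to $i_3<j_1$. In the Toeplitz case the $i_r$ decrease, and the inequalities reduce to $i_1<j_2$ and $i_2<j_1$. In terms of the parameters, the condition is
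\begin{equation}
y+y'+\kappa u+(\alpha+\beta)v\ <\ N,\qquad
\kappa=\begin{cases}\max(\alpha,\beta)&\text{(Toeplitz)}\\ \alpha+\beta&\text{(Hankel)}.\end{cases}
\end{equation}
This simplex contains $(1+o(1))N^4/(4!\,\kappa(\alpha+\beta))$ integer points. Multiplying by $2\cdot3!$, we see that the alternating circuits add $1/(2\kappa(\alpha+\beta))$ to the $5$ given by the Catalan words. This proves Eq.~\eqref{eq:M6} for $\alpha\ne\beta$. As all contributions are nonnegative, it also proves $M_6>5$ for $\alpha=\beta$.
\end{proof}

For coprime $\alpha\ne\beta$, the values of $M_6-5$ in \cite{SMTW} are $\alpha\beta$ times ours. The calculation there integrates over four free indices without requiring the other two, given by \cite[Eq.~(3.8)]{SMTW}, to be integers. That requirement is one congruence modulo $\alpha$ and one modulo $\beta$. For example, for Toeplitz matrices with $(\alpha,\beta)=(1,2)$, Eq.~\eqref{eq:M6} gives $5.083$ in place of $5.167$, and the simulation reported in \cite[Table 2]{SMTW} gives $5.077$.

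\subsection{Limiting Behavior}

\begin{lem}[Large Coefficients]\label{lem:large}
Uniformly in $\alpha$ and $\beta$,
\begin{equation}
\big|M_{2k}(N)-C_k\big|\ \le\ \frac{2^{k-1}(2k-1)!!}{\rho}+O\Big(\frac1N\Big).
\end{equation}
\end{lem}

\begin{proof}
The integer solutions of $\alpha i+\gamma j=t$ differ by multiples of $(\gamma,-\alpha)$, so at most $N/\rho+1$ of them lie in $[N]^2$. Allowing for both triangles of the matrix, we get $E_N\le2N^2(N/\rho+1)$. Now apply Eq.~\eqref{eq:main} with $\Delta=2$.
\end{proof}

\section{Polynomial Toeplitz and Hankel Matrices}\label{sec:poly}

For higher degrees we bound $E_N$ by a standard differencing and divisor argument from additive number theory. Recall that for every $\delta>0$, a nonzero integer $D$ has $O_\delta(|D|^\delta)$ divisors \cite[Theorem 315]{HW}.

\begin{lem}[Few Coincidences]\label{lem:energy}
If $\max(m,n)\ge2$, then $E_N=O_{f,g,\delta}(N^{2+\delta})$ for every $\delta>0$. Consequently $M_{2k}(N)\to C_k$.
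\end{lem}

\begin{proof}
By the symmetry of $L$, the number $E_N$ is at most four times the number of solutions in $[N]^4$ of
\begin{equation}
f(i)-f(i')\ =\ g(j')-g(j).
\end{equation}
Here $f$ and $g$ play the same role, so assume $m\ge2$. At most $(mN)(nN)$ solutions make both sides zero. For the others, choose $j$ and $j'$ in at most $N^2$ ways, which fixes the common value $D\ne0$. Then $d=i-i'$ divides $D$. Since $D=O(N^n)$, there are $O(N^\delta)$ choices of $d$. For each of them, the equation $f(i'+d)-f(i')=D$ has degree $m-1\ge1$ in $i'$, and so has at most $m-1$ solutions. The last claim follows from Eq.~\eqref{eq:main}.
\end{proof}

In particular, $f(x)=x^2$ and $g(x)=-x^2$ give $M_4=2$, rather than the larger value stated in \cite[\S6]{SMTW}.

\section{Convergence}\label{sec:conv}

\subsection{Concentration of the Moments}
It remains to pass from average moments to almost sure limits. As in \cite{BDJ,HM}, we exploit the fact that the last edge of a circuit need not be walked. The idea here is that each circuit in a central moment then saves, on average, a factor of at least $N^{1/6}$, so twelve circuits save $N^2$.

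\begin{lem}[Twelfth Central Moment]\label{lem:conc}
For every $k\ge1$,
\begin{equation}
\E\big[(M_k(A_N)-M_k(N))^{12}\big]\ =\ O(N^{-2}).
\end{equation}
\end{lem}

\begin{proof}
By Eq.~\eqref{eq:trace}, the left side is
\begin{equation}
N^{-6k-12}\sum_{x^1,\dots,x^{12}}\E\Big[\prod_{r=1}^{12}\big(a(x^r)-\E[a(x^r)]\big)\Big],
\end{equation}
where the $x^r$ are circuits of length $k$. The summands are bounded. By independence, a summand vanishes unless every L-value occurs on at least two of the $12k$ edges and every circuit shares an L-value with another circuit. Fix one of the $O(1)$ partitions of the edges by L-value that have these two properties, and give each class a letter. It suffices to show that $O(N^{6k+10})$ tuples produce this partition.

In each circuit, mark one edge whose letter also occurs in another circuit. Suppose that $h$ of the twelve marked edges carry a letter occurring three or more times. The number of letters is the sum over all edges of the reciprocal of the multiplicity of the edge's letter, so it is at most
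\[
\frac{12k-h}2+\frac h3\ =\ 6k-\frac h6.
\]
Each of the other $12-h$ marked edges shares its letter with exactly one edge, which lies in a different circuit. After reversing the order of the circuits if necessary, at least half of these marked edges have their partner in a later circuit. Their letters are distinct; call these letters \emph{free}.

Now choose the circuits in order, walking each along the path left by deleting its marked edge. A free letter never costs a factor $N$: its first edge is not walked, and its L-value is known as soon as that circuit is complete. Including the twelve starting vertices, the number of factors of $N$ is at most
\[
12+\Big(6k-\frac h6\Big)-\frac{12-h}2\ =\ 6k+6+\frac h3\ \le\ 6k+10.\qedhere
\]
\end{proof}

\subsection{Almost Sure Convergence}

\begin{proof}[Proof of Theorems \ref{thm:lin} and \ref{thm:poly}]
By Lemma \ref{lem:conc}, Markov's Inequality and the Borel--Cantelli Lemma, almost surely
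\begin{equation}\label{eq:as}
M_k(A_N)-M_k(N)\ \to\ 0\quad\text{for every }k.
\end{equation}
The odd average moments tend to zero by Lemma \ref{lem:pairs}. Both statements remain true if $L$ varies with $N$ while $\Delta$ stays fixed, since the implied constants depend only on $k$, $\Delta$ and $p$.

Theorem \ref{thm:poly} now follows from Lemma \ref{lem:energy} and Theorem \ref{thm:mom}.

In Theorem \ref{thm:lin}, part (1) follows from Lemmas \ref{lem:exist} and \ref{lem:low}. Since $M_{2k}\le2^k(2k-1)!!$, Eq.~\eqref{eq:as} and Theorem \ref{thm:mom} give the convergence and uniqueness in part (2), and Lemma \ref{lem:low} gives $M_6>5=C_3$. Letting $N\to\infty$ in Lemma \ref{lem:large} yields $|M_{2k}-C_k|\le2^{k-1}(2k-1)!!/\rho$, so Theorem \ref{thm:mom} gives the first claim of part (3). If instead $\rho\to\infty$ with $N$, the same lemma gives $M_{2k}(N)\to C_k$, and the second claim follows from Eq.~\eqref{eq:as} and Theorem \ref{thm:mom}.
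\end{proof}

\section{Future Work: Mixed Terms}\label{sec:future}

For nonconstant $f,g\in\mathbb Z[x]$, the two theorems show that the link function \eqref{eq:link} gives the semicircle exactly when $f$ and $g$ are not both linear, since neither a shift nor a change of sign of $L$ affects the ensemble. After Lemma \ref{lem:rows}, the arguments of \S\ref{sec:general} and Lemma \ref{lem:conc} use only the symmetry of $L$ together with (B) and (P). Any symmetric link function with these properties and with $E_N=o(N^3)$ therefore has the semicircle as its almost sure limit. Which polynomials in $\min(i,j)$ and $\max(i,j)$ with mixed terms satisfy these conditions, and what limits arise from those that do not?

\end{document}
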